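# A Short Proof of the Ergodic Theorem for Random Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the ergodic theorem of Bagh and Casey for closed convex-concave random lagrangians on $\mathbb R^n\times\mathbb R^m$. We keep only two of their hypotheses, a coercivity condition and an integrability condition, both on the dual lagrangian. These force the lagrangian to be finite, with an integrable bound on every cube. Birkhoff's scalar theorem then shows that the ergodic averages almost surely converge uniformly on bounded sets. Epi/hypo-convergence, and the fact that cluster points of sampled saddle points are true saddle points, follow at once.

**AMS Subject Classification:** 90C15, 90C47

**Keywords:** Ergodic theorem, random lagrangian, saddle point, epi/hypo-convergence, stochastic programming.

## 1 Introduction

A stochastic program whose constraints are enforced by a convex penalty $\theta$ has the form

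$$\text{minimize}\quad \int_\Xi f_0(\xi,x)\,P(d\xi)+\theta(g(x))\quad\text{over } x\in\mathbb R^n .$$

Its solutions and multipliers can be studied together through the saddle points of the expectation $EL$ of

$$L(\xi,x,y)=f_0(\xi,x)+\langle g(x),y\rangle-\theta^*(y). \tag{1}$$

Suppose that $P$ is observed only through a stationary sample $\xi,\varphi(\xi),\varphi^2(\xi),\dots$, where $\varphi$ is ergodic. One then replaces $EL$ by

$$L^\nu(\xi,x,y)=\frac1\nu\sum_{k=1}^{\nu}L(\varphi^{k-1}(\xi),x,y)$$

and asks whether cluster points of saddle points of $L^\nu$ are saddle points of $EL$.

For minimizers, the corresponding question is answered by epigraphical laws of large numbers, such as that of King and Wets [9], and by the ergodic theorems of Korf and Wets [10] and of Choirat, Hess and Seri [8]. For saddle points, the natural notion is the epi/hypo-convergence of Attouch and Wets [4]. Abdulfattah [1] treated independent samples. Bagh and Casey [5, Ergodic Theorem 5.3] treated ergodic samples of a closed convex-concave random lagrangian, under coercivity, properness and integrability hypotheses.

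Their proof is the only one we know of. It first establishes an ergodic theorem for epi/hypo-sums and then transfers it by duality. Along the way it uses weak compactness and a minimax theorem in $L^1$, the Korf–Wets theorem, Moreau envelopes, and the continuity of the full and partial Legendre–Fenchel transforms.

We show that none of these tools is needed. Our observation is that two of the hypotheses in [5] bound $L$ itself. Coercivity of the dual lagrangian bounds $L$ from above, and the integrability hypothesis bounds it from below. A bounded convex-concave function is Lipschitz on a smaller cube, so it suffices to apply Birkhoff's theorem to the bounds and to the values at rational points. We obtain both conclusions of [5, Ergodic Theorem 5.3] from these two hypotheses alone, together with uniform convergence on bounded sets.

The steps surrounding this observation are classical. The duality between coercivity and finiteness is in [12, Theorem 11.8]. The passage from a dense set to uniform convergence is Rockafellar's, for convex functions [11, Theorems 10.6 and 10.8] and for saddle functions [11, Theorems 35.2 and 35.4]. Its use for random convex functions is known as the convexity lemma; see Andersen and Gill [2] or Brunel [6, Corollary 1]. Averaging a random Lipschitz constant is also a standard device; see Andrews [3]. We prove what we need of these ideas.

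Section 2 derives the two bounds for a single lagrangian. Section 3 states the hypotheses and turns the bounds into integrable ones. Section 4 proves the ergodic theorem, and Section 5 returns to the model (1).

## 2 Epi/Hypo-Analysis

Let $\overline{\mathbb R}=[-\infty,+\infty]$. A function $L:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ is *convex-concave* if every $L(\cdot,y)$ and every $-L(x,\cdot)$ has a convex epigraph. Following [5], its *convex parent* and *concave parent* are

$$F(x,y^*)=\sup_y\{L(x,y)+\langle y,y^*\rangle\},\qquad G(x^*,y)=\inf_x\{L(x,y)-\langle x,x^*\rangle\}.$$

It is *closed* if $F^*=-G$ and $(-G)^*=F$, where the Legendre–Fenchel conjugates are taken in both variables. The *dual lagrangian* $L^*$, written $-[L^x]^y$ in [5], and its convex parent $\widetilde F$ are

$$L^*(x^*,y^*)=-\sup_y\{\langle y,y^*\rangle+G(x^*,y)\},\qquad \widetilde F(x^*,y)=\sup_{y^*}\{L^*(x^*,y^*)+\langle y,y^*\rangle\}.$$

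**Lemma 2.1.** *If $L$ is closed, then for all $x$, $y$ and $y^*$,*

$$-\widetilde F(0,y)\;\le\; L(x,y)\;\le\;\sup_{x^*}\{\langle x,x^*\rangle-L^*(x^*,y^*)\}-\langle y,y^*\rangle .$$

**Proof.** In the identity $F=(-G)^*$, take the supremum over $y$ first. This gives

$$F(x,y^*)=\sup_{x^*}\{\langle x,x^*\rangle-L^*(x^*,y^*)\}. \tag{2}$$

The upper bound follows, because $L(x,y)+\langle y,y^*\rangle\le F(x,y^*)$. Choosing $x^*=0$ in (2) gives $-F(u,y^*)\le L^*(0,y^*)$ for every $u$. Therefore

$$-L(x,y)\le -G(0,y)=F^*(0,y)=\sup_{u,y^*}\{\langle y,y^*\rangle-F(u,y^*)\}\le\widetilde F(0,y).\qquad\square$$

We write $\operatorname{argminimax}L$ for the set of *saddle points* of $L$, that is, the pairs $(\bar x,\bar y)$ with $L(\bar x,y)\le L(\bar x,\bar y)\le L(x,\bar y)$ for all $x$ and $y$. The outer limit $\limsup_\nu S^\nu$ of a sequence of sets consists of all limits of points $z_j\in S^{\nu_j}$ with $\nu_j\to\infty$.

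A sequence $L^\nu$ *epi/hypo-converges* to $L$, written $L^\nu\xrightarrow{e/h}L$, if at every $(x,y)$:

(a) for each $x^\nu\to x$ there is $y^\nu\to y$ with $\liminf_\nu L^\nu(x^\nu,y^\nu)\ge L(x,y)$;

(b) for each $y^\nu\to y$ there is $x^\nu\to x$ with $\limsup_\nu L^\nu(x^\nu,y^\nu)\le L(x,y)$.

The next lemma requires no convexity.

**Lemma 2.2.** *Suppose that $L$ is finite and continuous, and that $L^\nu\to L$ uniformly on bounded sets. Then*

$$L^\nu\xrightarrow{e/h}L\qquad\text{and}\qquad\limsup_{\nu\to\infty}\,\operatorname{argminimax}L^\nu\subseteq\operatorname{argminimax}L .$$

**Proof.** We have $L^{\nu_j}(z_j)\to L(z)$ whenever $z_j\to z$ and $\nu_j\to\infty$. Hence (a) holds with $y^\nu=y$, and (b) holds with $x^\nu=x$. If saddle points $(x_j,y_j)$ of $L^{\nu_j}$ converge, then letting $j\to\infty$ in

$$L^{\nu_j}(x_j,y)\le L^{\nu_j}(x_j,y_j)\le L^{\nu_j}(x,y_j)$$

shows that their limit is a saddle point of $L$. $\square$

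## 3 Probabilistic Framework

From now on $(\Xi,\mathcal S,P)$ is a complete probability space and $\varphi:\Xi\to\Xi$ is *ergodic*: it preserves $P$, and its invariant events have probability $0$ or $1$. For a function $h$ on $\Xi$, put

$$h^\nu(\xi)=\frac1\nu\sum_{k=1}^\nu h(\varphi^{k-1}(\xi)),\qquad Eh=\int_\Xi h\,dP .$$

We use the same notation when $h$ has further arguments. The only limit theorem we need is the following.

**Theorem 3.1** (Birkhoff; see [13, §1.6])**.** *If $h\in L^1(P)$, then $h^\nu\to Eh$ almost surely.*

As in [5], a *random lagrangian* is a function $L:\Xi\times\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ such that every $L(\xi,\cdot,\cdot)$ is closed and convex-concave, and whose convex parent is a random lsc function. The last condition means that $F(\xi,x,y^*)$ is lower semicontinuous in $(x,y^*)$ and $\mathcal S\otimes\mathcal B$-measurable, where $\mathcal B$ is the Borel $\sigma$-field.

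We impose two conditions.

**(C1)** There are a point $y_0^*\in\mathbb R^m$ and a function $\psi$ on $[0,\infty)$, bounded below and with $\psi(t)/t\to+\infty$ as $t\to+\infty$, such that almost surely

$$L^*(\xi,x^*,y_0^*)\ge\psi(\|x^*\|)\quad\text{for all }x^*\in\mathbb R^n .$$

**(C2)** For every $y\in\mathbb R^m$, the function $\xi\mapsto\widetilde F(\xi,0,y)$ is summable, that is, it belongs to $L^1(P)$.

Both are among the hypotheses of [5, Ergodic Theorem 5.3], which requires $L^*$ to satisfy assumptions (i)–(iii) of [5, Theorem 5.1]. Assumption (i) includes the condition called $(\hat H)$ there, whose first part, applied to $L^*$, is (C1). Assumption (iii), applied to $L^*$, is (C2). We do not use the remaining hypotheses, namely the rest of (i), the properness assumption (ii), and condition $(\hat H)$ for $L$ itself.

Write $z=(x,y)$ and $Q_r=[-r,r]^{n+m}$. Call a function $K(\xi,z)$ *locally dominated* if for every $r\in\mathbb N$ there is $M_r\in L^1(P)$ such that, almost surely,

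$$|K(\xi,z)|\le M_r(\xi)\quad\text{for all }z\in Q_r. \tag{3}$$

**Lemma 3.2.** *A random lagrangian satisfying (C1) and (C2) is locally dominated.*

**Proof.** By (C1) and the upper bound in Lemma 2.1, almost surely

$$L(\xi,x,y)\le\sup_{t\ge0}\{t\|x\|-\psi(t)\}-\langle y,y_0^*\rangle\quad\text{for all }(x,y).$$

The supremum is nondecreasing in $\|x\|$. It is less than $+\infty$ because $\psi$ is bounded below and superlinear. So on $Q_r$ the right side is at most a finite constant $c_r\ge0$.

On the cube $[-r,r]^m$, the concave function $L(\xi,x,\cdot)$ is bounded below by its least value on the vertex set $V_r=\{-r,r\}^m$. The lower bound in Lemma 2.1 therefore gives

$$L(\xi,x,y)\ge-\max_{v\in V_r}\widetilde F(\xi,0,v)\quad\text{for }(x,y)\in Q_r .$$

Take $M_r(\xi)=c_r+\sum_{v\in V_r}|\widetilde F(\xi,0,v)|$, which is integrable by (C2). $\square$

**Remark 3.3.** Each $L(\cdot,x,y)$ is measurable. This is part of the framework of [5], and in our setting it can be checked as follows. By Lemma 3.2, almost surely $-L(\xi,x,\cdot)$ is a finite convex function, so it equals its biconjugate [11, Theorem 12.2]. That is,

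$$L(\xi,x,y)=\inf_{y^*}\{F(\xi,x,y^*)-\langle y,y^*\rangle\}.$$

Up to a null set, $\{\xi: L(\xi,x,y)<\alpha\}$ is thus the projection onto $\Xi$ of a set in $\mathcal S\otimes\mathcal B(\mathbb R^m)$. Such projections belong to $\mathcal S$ because the space is complete [7, Theorem III.23].

## 4 Ergodic Theorems for Random Lagrangians

We begin with the classical convexity argument, in the form that we need.

**Theorem 4.1.** *Let $K(\xi,x,y)$ be measurable in $\xi$, convex-concave in $(x,y)$ and locally dominated. Then $EK$ is finite and continuous, and almost surely $K^\nu(\xi,\cdot)\to EK$ uniformly on bounded sets.*

**Proof.** Outside a single null set, every $M_r$ is finite and (3) holds for every $r$. Almost every orbit of $\varphi$ avoids this set, so we may redefine $K$ and the $M_r$ to be $0$ on it.

Let $h$ be a convex or concave function on $[-r-1,r+1]$ with $|h|\le M$. The slope of any chord of $h$ within $[-r,r]$ lies between $h(-r)-h(-r-1)$ and $h(r+1)-h(r)$, so its absolute value is at most $2M$. Now $K(\xi,\cdot)$ is convex or concave in each scalar coordinate. Changing one coordinate at a time, we get

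$$|K(\xi,z)-K(\xi,z')|\le 2M_{r+1}(\xi)\,\|z-z'\|_1\qquad(z,z'\in Q_r). \tag{4}$$

Averaging (4) shows that $K^\nu(\xi,\cdot)$ is Lipschitz on $Q_r$ with constant $2M_{r+1}^\nu(\xi)$. Integrating (3) and (4) shows that $EK$ is finite and Lipschitz on $Q_r$ with constant $2EM_{r+1}$.

Apply Theorem 3.1 to the countably many functions $M_r$, $r\in\mathbb N$, and $K(\cdot,q)$, $q\in\mathbb Q^{n+m}$. Fix $\xi$ in the set of probability one on which all their averages converge to their expectations. Given $r$ and $\delta>0$, choose a finite set $D$ of rational points of $Q_r$ such that every point of $Q_r$ is within $\|\cdot\|_1$-distance $\delta$ of $D$. Then

$$\sup_{z\in Q_r}|K^\nu(\xi,z)-EK(z)|\le\max_{q\in D}|K^\nu(\xi,q)-EK(q)|+2\delta\,\big(M^\nu_{r+1}(\xi)+EM_{r+1}\big).$$

The right side tends to $4\delta\,EM_{r+1}$, and $\delta$ is arbitrary. $\square$

The main result now follows. It contains [5, Ergodic Theorem 5.3].

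**Ergodic Theorem 4.2.** *Let $\varphi$ be ergodic, and let $L$ be a random lagrangian satisfying (C1) and (C2). Then $EL$ is finite and continuous, and for almost every $\xi$ the averages*

$$L^\nu=\frac1\nu\sum_{k=1}^\nu L(\varphi^{k-1}(\xi),\cdot,\cdot)$$

*converge to $EL$ uniformly on bounded sets. For the same $\xi$,*

$$L^\nu\xrightarrow{e/h}EL\qquad\text{and}\qquad\limsup_{\nu\to\infty}\,\operatorname{argminimax}L^\nu\subseteq\operatorname{argminimax}EL .$$

**Proof.** By Lemma 3.2 and Remark 3.3, Theorem 4.1 applies with $K=L$. Lemma 2.2 gives the last two assertions. $\square$

**Note to the Reader.** After their theorem, Bagh and Casey caution against proving epi-convergence in $x$ and hypo-convergence in $y$ separately, because this is more demanding than epi/hypo-convergence. The distinction matters for general extended-real-valued lagrangians. Theorem 4.2 shows, however, that their own hypotheses already imply locally uniform convergence, so our route loses no generality. By Lemma 3.2, a lagrangian that takes infinite values with positive probability is covered neither by their theorem nor by ours. Their ergodic theorem for epi/hypo-sums [5, Theorem 5.1] is not used here, and we do not reprove it.

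## 5 Application: Stochastic Programming

In the model (1) only the cost is random, so Theorem 4.1 can be applied to it directly. This is convenient, since (1) need not be convex in $x$ when $y$ has a negative component.

**Theorem 5.1.** *Let $f_0(\xi,x)$ be measurable in $\xi$, convex in $x$ and locally dominated. Let $g:\mathbb R^n\to\mathbb R^m$ have convex components, and let $\theta^*$ be finite. Then all the conclusions of Theorem 4.2 hold for the function $L$ in (1).*

**Proof.** Apply Theorem 4.1 to $K(\xi,x,y)=f_0(\xi,x)$. Almost surely, $L^\nu-EL=f_0^\nu-Ef_0$ tends to $0$ uniformly on bounded sets. Finite convex functions are continuous, so

$$EL(x,y)=Ef_0(x)+\langle g(x),y\rangle-\theta^*(y)$$

is finite and continuous. Lemma 2.2 completes the proof. $\square$

This recovers [5, Theorem 6.1]. In that theorem $\theta\ge0$, and assumption $A_3$ makes $\theta^*$ finite. Assumptions $A_1$ and $A_4$ give $0\le f_0(\xi,x)\le\psi_2(\|x\|)$ almost surely, where $\psi_2$ is even and $\psi_2^*$ is superlinear. The nonnegative function $\psi_2$ must be finite at arbitrarily large $\rho$, since otherwise $\psi_2^*$ would grow at most linearly. For such a $\rho$, convexity extends the bound $f_0(\xi,x)\le\psi_2(\rho)$ from the sphere $\|x\|=\rho$ to the ball. Hence $f_0$ is locally dominated.

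## References

[1] S. Abdulfattah. *Loi des grands nombres épi/hypographique*. PhD thesis, Université Montpellier II, 1991. Cited after [5].

[2] P. K. Andersen and R. D. Gill. Cox's regression model for counting processes: a large sample study. *Annals of Statistics*, 10:1100–1120, 1982.

[3] D. W. K. Andrews. Generic uniform convergence. *Econometric Theory*, 8:241–257, 1992.

[4] H. Attouch and R. J-B Wets. A convergence theory for saddle functions. *Transactions of the American Mathematical Society*, 280:1–41, 1983.

[5] A. Bagh and M. Casey. An ergodic theorem for random lagrangians with an application to stochastic programming. Preprint, July 2003.

[6] V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

[7] C. Castaing and M. Valadier. *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580. Springer, 1977.

[8] C. Choirat, C. Hess and R. Seri. A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach. *Annals of Probability*, 31:63–92, 2003.

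[9] A. J. King and R. J-B Wets. Epi-consistency of convex stochastic programs. *Stochastics and Stochastics Reports*, 34:83–92, 1991.

[10] L. A. Korf and R. J-B Wets. Random lsc functions: an ergodic theorem. *Mathematics of Operations Research*, 26:421–445, 2001.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[13] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.
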